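\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\bE}{\mathbb{E}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\unf}{unf}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Stab}{Stab}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\gap}{\mathrm{gap}}

\title{Rank Times Degree: Nearly Tight Hardness\\ for Sequence Submodularity on Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequence submodular maximization, a sequence of items earns value from the directed hyperedges that it contains in the correct order. Mitrovic, Kazemi, Feldman, Krause and Karbasi gave the guarantee $\gamma/(rd+\gamma)$ for a greedy policy, where $r$ is the size of the largest hyperedge, $d$ is the largest in-degree and $\gamma$ is the weak submodularity parameter. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm improves this guarantee by more than a factor $O(3^{\log^* r})$, where $\log^*$ is the iterated logarithm. This holds for every $d\ge2$ once $r$ is slightly larger than $\log d$, even without random states or a binding budget. Some condition of this kind is necessary: for deterministic states and $r$ up to about $\log d/\log\log d$, we give an algorithm whose guarantee has no factor $r$ at all.
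\end{abstract}

\section{Introduction}

The value of a recommendation often depends on what came before it. Consider a platform that arranges online lessons into one curriculum for a student. Each skill is taught by a list of lessons that must be taken in order, and one lesson may contribute to several skills. Two natural parameters describe such a problem: the length $r$ of the longest list, and the number $d$ of lists in which a lesson can appear. This paper asks how much each of them has to cost an efficient algorithm.

\citet{TSK17} modeled ordered choices by a submodular function on the edges of a directed acyclic graph. \citet{MFKK18} allowed arbitrary directed hypergraphs, and obtained a ratio that approaches $(1-1/e)/(rd+1)$ for large budgets. \citet{MKFKK19} added feedback and weak submodularity, and sharpened the guarantee to $\gamma/(rd+\gamma)$. They also showed, by a reduction from densest $k$-subgraph, that a constant ratio would contradict the exponential time hypothesis. That reduction has $r=2$, and its bound is a function of the number of items. It leaves open whether the factor $r$ is needed, and whether $r$ and $d$ have to multiply.

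There is reason to expect at least a nearly logarithmic improvement. If each item lies in at most $d$ hyperedges, then each hyperedge meets fewer than $\Delta=rd$ others. Choosing many compatible hyperedges thus resembles finding an independent set in a graph of degree $\Delta$, where semidefinite programming beats greedy by a factor $\Omega(\log\Delta/\log\log\Delta)$ \citep{Hal02}. We show that this analogy fails. For sequences, even a gain of $\log\log\log\Delta$ is intractable.

\paragraph{Other Related Work}
When the budget does not bind and the objective counts hyperedges, our problem is an ordering constraint satisfaction problem. Without a degree bound, beating the ratio $1/r!$ of a random order is Unique Games hard \citep{GHMRC11}. With bounded degree, the random order can be beaten \citep{GZ12,Mak13}. The closest lower bounds in spirit are linear in a single parameter: in the degree for binary constraint satisfaction \citep{LM24}, and in the set size for set packing \citep{LST24}. Like those works, we use random sparsification, which goes back to \citet{Tre01}. Like \citet{LST24}, we use a finite intersecting gadget that pays for degree with set size.

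Our reduction also uses the noise test of \citet{KKMO07}, the coarsening of orders into buckets from \citet{GHMRC11}, and the order statistics indistinguishable distributions of \citet{GST23}. The last paper shows that such distributions need a range of tower size. Our way of forcing a tower, by repeatedly taking logarithms of differences, is inspired by that phenomenon and by the stepping-up lemma of Ramsey theory \citep{EHR65}.

\paragraph{Our Contributions}
After recalling the model in Section~\ref{sec:model}, we present the following results in Section~\ref{sec:results}.
\begin{itemize}
\item We rule out ratios above $O(3^{\log^* r})\cdot\gamma/(rd)$, for all three parameters simultaneously. To our knowledge, this is the first lower bound for the problem that nearly matches the product $rd$. The main new tool is a family of hyperedges that can be placed in order only if a designated part of each is squeezed into a tiny part of the sequence.
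\item For deterministic states and $r!\ln(2/\gamma)\le d$, we give an algorithm with ratio $\gamma/(10d)$. For fixed $\gamma$, the two results show that the factor $r$ becomes necessary at $r=(\log d)^{1\pm o(1)}$.
\end{itemize}

\section{Sequence Submodularity on Hypergraphs}\label{sec:model}

A \textbf{directed hypergraph} consists of a vertex set $V$ and a set $E$ of hyperedges, each a nonempty sequence of distinct vertices. Its \textbf{rank} is the largest length $|e|$ of a hyperedge. The \textbf{degree} of a vertex is the number of hyperedges containing it. Following \citet{MFKK18}, its \textbf{in-degree} counts the hyperedges in which it appears either alone or in a position other than the first. A bound on the degree therefore also bounds the in-degree, and likewise the out-degree.

A sequence $\sigma$ of distinct vertices \textbf{induces} the set $E(\sigma)$ of hyperedges that are subsequences of $\sigma$. Given a budget $k$ and a monotone function $h:2^E\to\mathbb{R}_{\ge0}$, the goal is to maximize $f(\sigma)=h(E(\sigma))$ subject to $|\sigma|\le k$. We write $h(A\mid S)=h(A\cup S)-h(S)$.

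\begin{definition}\label{def:weak}
The function $h$ is \textbf{weakly submodular} with parameter $\gamma\in(0,1]$ if, for all $A\subseteq E$ and $S\subseteq S'\subseteq E$,
\[
h(A\mid S')\le\frac1\gamma\sum_{e\in A}h(e\mid S).
\]
\end{definition}

In the adaptive model of \citet{MKFKK19}, each selected vertex also reveals a random state. The problem above is the special case with a single state, and Definition~\ref{def:weak} is their Definition~1 in that case. Our lower bound therefore applies to adaptive policies as well. An algorithm has \textbf{ratio} $\alpha$ if its expected value is at least $\alpha$ times the optimum on every instance.

For example, suppose three skills require the lists $(A,B)$, $(B,C)$ and $(C,A)$. A curriculum can teach any two of them, but not all three. Such conflicts among more than two hyperedges are what separates the problem from independent set.

We write $\log$ for the base-two logarithm. Let $\tow(0)=1$ and $\tow(i+1)=2^{\tow(i)}$, and let $\log^* r$ be the least $i$ with $\tow(i)\ge r$.

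\section{Hardness, an Algorithm and Their Consequences}\label{sec:results}

Our main result is the following.

\begin{theorem}\label{thm:hard}
There is an absolute constant $C$ with the following property. Fix a rational $\gamma\in(0,1]$ and integers $r,d\ge2$ with $r\ge C\cdot3^{\log^* r}\log d$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio
\[
C\cdot3^{\log^* r}\cdot\frac{\gamma}{rd}
\]
on hypergraphs of rank at most $r$ and degree at most $d$, with a monotone objective that is weakly submodular with parameter $\gamma$. This holds even when $k=|V|$ and $h(S)$ is an explicit function of $|S|$. For $\gamma=1$, it holds with $h(S)=|S|$.
\end{theorem}

For each fixed $d\ge2$, the hypothesis holds for all large $r$. In particular, suppose that each item belongs to at most two lists, and each list has at most $r$ items. Then maximizing the number of correctly ordered lists is hard to approximate within a factor $r/2^{O(\log^* r)}$.

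The proof starts from a gadget called a \emph{cluster}, which is shared by up to $N\approx rd/2^{\log^* r}$ hyperedges. If we measure the sequence by any increasing function, then for all but one of the induced hyperedges of a cluster, an outer interval is at least twice as long as an inner interval. Nesting $H$ such gadgets would shrink an interval only by $2^H$. However, the logarithm of the length of an interval is itself an increasing function along a nested family of intervals. We can therefore apply the same gadget to intervals in place of points, then to nested pairs of intervals, and so on. With $H$ gadgets, this shrinks the middle of a hyperedge by $\tow(H)$.

In the middle of each hyperedge we put the two endpoints of an edge of a sparse random graph, obtained from a unique game. If the game has low value, only about a $1/N$ fraction of these edges can be so short in any order. If the game has high value, a good labeling gives an order that induces a constant fraction of the hyperedges. The details are in Appendix~\ref{app:hard}.

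We next show that the lower bound on $r$ in Theorem~\ref{thm:hard} cannot be dropped. Algorithm~\ref{alg} fixes the order of the vertices before it selects any hyperedge, so its choices never block one another.

\begin{algorithm}[htb]
\caption{Random-Order Greedy}\label{alg}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,J$, where $J=\lceil r!\ln(2/\gamma)\rceil$}
\STATE Draw a uniformly random ordering $\sigma_j$ of $V$, and let $S_j\gets\emptyset$
\WHILE{$S_j\ne E(\sigma_j)$ \textbf{and} $\sum_{e\in S_j}|e|\le k-r$}
\STATE Add to $S_j$ a hyperedge $e\in E(\sigma_j)\setminus S_j$ maximizing $h(e\mid S_j)/|e|$
\ENDWHILE
\ENDFOR
\STATE Choose $j$ maximizing $h(S_j)$, and return the vertices of $S_j$ in the order $\sigma_j$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $h$ be monotone and weakly submodular with parameter $\gamma$, on a hypergraph of rank at most $r$ and in-degree at most $d$. If $k\ge2r$, then Algorithm~\ref{alg} has ratio at least $\gamma/(8d+2J)$. In particular, its ratio is at least $\gamma/(10d)$ when $r!\ln(2/\gamma)\le d$.
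\end{theorem}

The running time is $J$ times a polynomial in the input size. The proof is in Appendix~\ref{app:alg}.

\paragraph{Tightness of Theoretical Results}
Theorem~\ref{thm:hard} is within a factor $O(3^{\log^* r})$ of the guarantee in Theorem~2 of \citet{MKFKK19}. For $k=|V|$ and degree at most $d$, a ratio of $\gamma/(rd)$ also has a direct proof. Greedy coloring splits $E$ into at most $rd$ families of disjoint hyperedges. Each family can be induced, and by Definition~\ref{def:weak} one of them has value at least $\gamma h(E)/(rd)$. Since our instances have bounded degree, the lower bound also covers guarantees in terms of the smaller of the in-degree and the out-degree, such as those of \citet{MFKK18}.

\section{Conclusion}

Once $r$ slightly exceeds $\log d$, the greedy guarantee $\gamma/(rd+\gamma)$ is optimal up to a factor $2^{O(\log^* r)}$. When $r$ is slightly below $\log d$, it can be improved by a factor $\Omega(r)$ for deterministic states. We do not know whether the loss $2^{O(\log^* r)}$ can be made constant, what the best ratio is in the window between the two ranges, or whether Theorem~\ref{thm:alg} extends to random states. We have not optimized the constants.

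\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{|l|l|}
\hline
$H$ & Number of levels of clusters.\\ \hline
$N$ & Number of roles in a cluster.\\ \hline
$\Sigma,\ L_a,\ R_a$ & The word of a cluster, and the left and right parts of role $a$.\\ \hline
$W_i,\ W$ & The level-$i$ word of a hyperedge, and the template of all hyperedges.\\ \hline
$T$ & Resolution at which the soundness proof views a sequence.\\ \hline
$Q,\ K$ & Constraints and number of labels of the unique game.\\ \hline
$M$ & Number of clusters of each kind.\\ \hline
$m$ & Number of sampled hyperedges.\\ \hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

We first state the known results that we use. We then build the hyperedges, describe the reduction, and prove its completeness and soundness. Throughout, let
\[
H=\log^* r+2,\qquad q=\lfloor r/2^{H+3}\rfloor,\qquad \ell=3q,\qquad N=q\lfloor d/2\rfloor,\qquad T=N^8 .
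\]
The hypothesis of the theorem gives $r/2^{H+3}\ge(C/32)(3/2)^{\log^* r}\log d$. For a large enough absolute constant $C$, it follows that
\begin{equation}\label{eq:param}
q\ge\max\{\log d,\ 24000(H+4)^2\},\qquad N\ge\frac{rd}{3\cdot2^{H+4}},\qquad \tow(H)\ge2T.
\end{equation}
For the last inequality, note that $N\le rd\le2^{2r}$, so $2T\le2^{17r}\le2^{2^r}\le\tow(H)$.

\subsection{Known Results}

A \emph{unique game} consists of disjoint sets $U,U'$ and a multiset $Q$ of constraints. A constraint $c$ has endpoints $u(c)\in U$ and $v(c)\in U'$, and a permutation $\pi_c$ of $[K]$. A labeling $\Lambda:U\cup U'\to[K]$ satisfies $c$ if $\pi_c(\Lambda(u(c)))=\Lambda(v(c))$. The \emph{value} is the largest fraction of constraints satisfied by one labeling. We assume that each element of $U\cup U'$ is an endpoint of some constraint. The following standard consequence of the 2-to-2 Games Theorem holds with any constant below $1/2$ in place of $1/3$.

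\begin{fact}[\citealp{DKKMS18,KMS18}]\label{fact:ug}
For every $\delta\in(0,1/3)$ there is $K$ such that it is NP-hard to distinguish unique games with $K$ labels and value at least $1/3$ from those with value at most $\delta$.
\end{fact}

Let $(\Omega,\xi)$ be a finite probability space, and let $g:\Omega^K\to[0,1]$ have Efron--Stein decomposition $g=\sum_{S\subseteq[K]}g_S$. The low-degree influence $\Inf_t^{\le\kappa}(g)=\sum_{S\ni t,\,|S|\le\kappa}\|g_S\|_2^2$ is convex in $g$ and at most $1$, and its sum over $t$ is at most $\kappa$. Let $\Stab(g)=\bE[g(y)g(y')]$, where $y\sim\xi^K$ and each $y'_t$ independently equals $y_t$ with probability $1/4$ and is otherwise resampled from $\xi$.

\begin{fact}[{\citealp[Theorem~4.4]{MOO10}}]\label{fact:moo}
For every $(\Omega,\xi)$ and $\varepsilon>0$ there are $\tau\in(0,1)$ and $\kappa\ge1$, independent of $K$, with the following property. If $g:\Omega^K\to[0,1]$ has $\Inf_t^{\le\kappa}(g)\le\tau$ for all $t$, then $\Stab(g)\le(\bE g)^{8/5}+\varepsilon$.
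\end{fact}

The cited theorem has, in place of $(\bE g)^{8/5}$, the stability of a Gaussian halfspace of measure $\bE g$ at correlation $\rho=1/4$. By Gaussian hypercontractivity, this is at most $(\bE g)^{2/(1+\rho)}$.

\begin{fact}[{\citealp[Lemma~2.4]{GST23}}]\label{fact:osi}
For every $n$ and $\eta>0$ there are finitely supported random integers $Z_1<\dots<Z_n$ such that any two subsequences $(Z_i)_{i\in I}$ and $(Z_i)_{i\in I'}$ with $|I|=|I'|$ are within total variation distance $\eta$.
\end{fact}

By starting with $\eta/2$ and perturbing slightly, we may take all probabilities in Fact~\ref{fact:osi} to be rational.

\subsection{Clusters}

A \emph{word} is a sequence of distinct symbols. A \emph{subword} is a subsequence, not necessarily consecutive.

\begin{lemma}\label{lem:cluster}
There is a word $\Sigma$ with subwords $L_aR_a$ for $a\in[N]$, where $|L_a|=|R_a|=\ell$, such that:
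\begin{enumerate}
\item each symbol lies in at most $d$ of the words $L_aR_a$;
\item for all $a<b$, the sets $L_a\cap L_b$, $R_a\cap R_b$ and $R_a\cap L_b$ are nonempty.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the elements of $[N]$ \emph{roles}, and split them into $q$ consecutive groups of size $\lfloor d/2\rfloor$. We create symbols and give each a real coordinate. For each pair of groups, create three symbols:
\begin{itemize}
\item one at coordinate $0$, which lies in $L_a$ for all $a$ in either group;
\item one at coordinate $N+1$, which lies in $R_a$ for all $a$ in either group;
\item one at $1/2$ plus the last role of the earlier group, which lies in $R_a$ for $a$ in the earlier group and in $L_a$ for $a$ in the later group.
\end{itemize}
Next, for each group take a binary tree of depth at most $\lceil\log d\rceil\le q$ whose leaves are the roles of the group, in order. For each internal node, create a symbol at $1/2$ plus the last role of its left subtree. It lies in $R_a$ for $a$ in the left subtree, and in $L_a$ for $a$ in the right subtree.

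Each symbol is used by at most two groups, which gives the first property. Since $q\ge2$, the symbols at $0$ and $N+1$ make $L_a\cap L_b$ and $R_a\cap R_b$ nonempty. If $a<b$ lie in different groups, the third symbol of that pair of groups is in $R_a\cap L_b$. If they lie in the same group, the symbol of their lowest common ancestor is.

So far each $L_a$ and $R_a$ has at most $3q$ symbols. Pad them to exactly $\ell$ symbols with private symbols at coordinates $0$ and $N+1$, respectively. Let $\Sigma$ list all symbols by coordinate, breaking ties arbitrarily. All of $L_a$ lies below $a$ and all of $R_a$ lies above $a$, so $L_a$ precedes $R_a$ in $\Sigma$.
\end{proof}

Suppose that a real function $P$ is strictly increasing along $L_aR_a$. The \emph{inner interval} of $a$ is the open interval between the values of the last symbol of $L_a$ and the first symbol of $R_a$. The \emph{outer interval} is the closed interval between the values of the first symbol of $L_a$ and the last symbol of $R_a$.

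\begin{lemma}\label{lem:split}
Let $B\subseteq[N]$, and let $P$ be strictly increasing along $L_aR_a$ for every $a\in B$. For all but at most one $a\in B$, the outer interval of $a$ is at least twice as long as its inner interval.
\end{lemma}

\begin{proof}
Take $a<b$ in $B$. The value of a symbol in $R_a\cap L_b$ separates the two inner intervals, so they are disjoint. Choose $s\in L_a\cap L_b$ and $s'\in R_a\cap R_b$. The interval $[P(s),P(s')]$ contains both inner intervals and is contained in both outer intervals. Hence whichever of $a,b$ has the shorter inner interval satisfies the claim, and no two roles can both fail.
\end{proof}

\subsection{Hyperedges That Force a Tower}

A symbol of \emph{level} $0$ is a vertex. A symbol $s$ of level $i\ge1$ is a pair $(s^-,s^+)$ of symbols of level $i-1$. A \emph{fresh} symbol of level $i$ is one built from $2^i$ new vertices. A word of level $i\ge1$ \emph{unfolds} to a word of level $i-1$:
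\[
\unf(s_1s_2\cdots s_n)=s_n^-\cdots s_2^-s_1^-\;s_1^+s_2^+\cdots s_n^+ .
\]
Thus the symbols become nested intervals, with $s_1$ innermost. If $X$ is a subword of $Y$, then $\unf(X)$ is a subword of $\unf(Y)$.

For $0\le i<H$, a \emph{level-$i$ cluster} is a copy of $\Sigma$ made of fresh level-$i$ symbols. Its vertices are listed by $\unf^i(\Sigma)$. A \emph{core cluster} is a further kind of cluster, which is a copy of $\Sigma$ made of new vertices. We fix one linear order on the vertices of all core clusters. A \emph{slot} is a cluster together with a role.

We build a hyperedge from one level-$i$ slot for each $0\le i<H$, and two core slots. Let $L^iR^i$ be the word $L_aR_a$ of the level-$i$ slot. We define words $W_H,\dots,W_0$ of even length, and write $\alpha_i\beta_i$ for the two middle symbols of $W_i$.
\begin{itemize}
\item The word $W_H=\alpha_H\beta_H$ consists of two fresh level-$H$ symbols, whose vertices are \emph{private} to this hyperedge.
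\item For $i=H,\dots,1$, we obtain $W_{i-1}$ from $\unf(W_i)$ by inserting $L^{i-1}$ and $R^{i-1}$ as follows:
\begin{equation}\label{eq:insert}
W_{i-1}=\ \cdots\ \beta_i^-\,L^{i-1}\,\alpha_i^-\ \cdots\ \alpha_i^+\,R^{i-1}\,\beta_i^+\ \cdots .
\end{equation}
\item The hyperedge is $W_0$ with a \emph{core} inserted between $\alpha_0$ and $\beta_0$. The core is the union of the words $L_a$ of the two core slots, listed in the fixed order.
\end{itemize}
Since $|W_{i-1}|+2\ell=2(|W_i|+2\ell)$, the hyperedge has length at most
\[
|W_0|+2\ell=2^{H+1}(\ell+1)\le2^{H+3}q\le r.
\]
If no two hyperedges share a slot, then every vertex has degree at most $d$ by Lemma~\ref{lem:cluster}.

\begin{lemma}\label{lem:tower}
Let $\sigma$ induce a set $S$ of such hyperedges, no two of which share a slot. Suppose that their non-core slots lie in at most $n$ clusters. Let $F$ take values in $[0,2]$ and be strictly increasing along $\sigma$. Then all but at most $n$ hyperedges of $S$ satisfy
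\[
F(\beta_0)-F(\alpha_0)\le\frac{2}{\tow(H)} .
\]
\end{lemma}

\begin{proof}
Let $P_0=F$. For $i\ge1$ and each symbol $s$ in the word $W_i$ of a hyperedge of $S$, let
\[
P_i(s)=\log\big(P_{i-1}(s^+)-P_{i-1}(s^-)\big).
\]
The function $P_0$ is strictly increasing along each $W_0$. If $P_{i-1}$ is strictly increasing along $W_{i-1}$, then it is so along the subword $\unf(W_i)$. The nesting then shows that $P_i$ is well defined and strictly increasing along $W_i$. Note that $P_i(s)$ depends only on $s$, and not on the hyperedge containing it.

Apply Lemma~\ref{lem:split} with the function $P_i$ in every level-$i$ cluster, to the roles used by $S$. Discard the hyperedge that uses the exceptional role, if there is one. This discards at most $n$ hyperedges. Fix a remaining one. Let $\gap_i=P_i(\beta_i)-P_i(\alpha_i)$, and let $\spn_i$ be the increase of $P_i$ from the first to the last symbol of $W_i$. By \eqref{eq:insert}, for $1\le i\le H$,
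\[
\gap_i=\log\frac{P_{i-1}(\beta_i^+)-P_{i-1}(\beta_i^-)}{P_{i-1}(\alpha_i^+)-P_{i-1}(\alpha_i^-)}\ge1.
\]
Indeed, the numerator is at least the length of the outer interval of $L^{i-1}R^{i-1}$, and the denominator is at most the length of its inner interval.

The last symbol of $W_i$ unfolds to the two ends of $W_{i-1}$, and the first symbol of $W_i$ unfolds to the two middle symbols of $W_{i-1}$. Therefore
\[
\spn_{i-1}=2^{\spn_i}\cdot\gap_{i-1}\qquad(1\le i\le H).
\]
Now $\spn_H=\gap_H\ge1$, and $\spn_{i-1}\ge2^{\spn_i}$ for $i\ge2$. Hence $\spn_1\ge\tow(H-1)$, and $\gap_0=\spn_0/2^{\spn_1}\le2/\tow(H)$.
\end{proof}

\subsection{The Reduction}

\paragraph{Local distributions}
All hyperedges have the same shape. Let the \emph{template} $W$ be the word $W_0$ built from placeholder symbols, with a single symbol $\circ$ in place of the core. Take $Z_1<\dots<Z_n$ from Fact~\ref{fact:osi}, with $n=\max\{|W|,2^H|\Sigma|\}$ and $\eta=1/(200H)$.

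Let $\mu$ be the law of the function $x$ that gives the $j$-th symbol of $W$ the value $Z_j$. Let $\mu_i$ be the law of the function $z$ that does the same for $\unf^i(\Sigma)$. Let $\xi$ be the law of $x(\circ)$, and let $\Omega$ be its support.

For a level $i<H$ and a role $a$, identify the subword $\unf^i(L^iR^i)$ of $W$ with the subword $\unf^i(L_aR_a)$ of $\unf^i(\Sigma)$, symbol by symbol. The restrictions of $\mu$ and $\mu_i$ to these subwords are within total variation distance $\eta$. We can thus fix a coupling $\Gamma_{i,a}$ of $x\sim\mu$ and $z\sim\mu_i$, with rational probabilities, under which the restrictions agree with probability at least $1-\eta$.

\paragraph{The game}
Take $\tau,\kappa$ from Fact~\ref{fact:moo} for $(\Omega,\xi)$ and $\varepsilon=T^{-2}$. We reduce from Fact~\ref{fact:ug} with
\[
\delta=\frac{\tau^2}{2^{T+2}\kappa T}.
\]
All parameters so far, including $K$, depend only on $r$ and $d$. Let $\omega_u$ and $\omega_v$ be the fractions of constraints incident to $u\in U$ and $v\in U'$.

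\paragraph{The clusters}
For each $u\in U$, each level $i<H$ and each $\mathbf z$ in the support of $\mu_i^K$, create $M\omega_u\mu_i^K(\mathbf z)$ level-$i$ clusters of \emph{type} $(u,\mathbf z)$. For each $v\in U'$ and $y\in\Omega^K$, create $M\omega_v\xi^K(y)$ core clusters of type $(v,y)$. We say that these clusters \emph{belong} to $u$ and to $v$, respectively. There are $M$ clusters of each level, and $M$ core clusters. Let
\[
m=\frac{MN}{200(H+4)} .
\]
We choose $M$ to be a large constant multiple of $|Q|$ such that $M\ge T^2|Q|$, the number $m$ is an integer, and the number of clusters of each type is an integer multiple of $T$.

\paragraph{The hyperedges}
Sample $m$ hyperedges independently, choosing the slots of each as follows.
\begin{enumerate}
\item Choose an \emph{owner} $u\in U$ with probability $\omega_u$, and draw $x_1,\dots,x_K$ independently from $\mu$.
\item For each level $i<H$, choose a uniform role $a$. For each $t\in[K]$ independently, draw $z_t$ from $\Gamma_{i,a}$ conditioned on $x_t$. Use role $a$ of a uniform level-$i$ cluster of type $(u,(z_1,\dots,z_K))$.
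\item Do the following twice, independently. Choose a uniform constraint $c$ at $u$. For each $t$ independently, let $y_{\pi_c(t)}$ equal $x_t(\circ)$ with probability $1/2$, and otherwise draw it from $\xi$. Use a uniform role of a uniform core cluster of type $(v(c),y)$.
\end{enumerate}
Finally, delete every hyperedge that shares a slot with another sampled hyperedge. The resulting hypergraph $(V,E)$ has rank at most $r$ and degree at most $d$, and is built in polynomial time.

Each chosen slot is uniform among the $MN$ slots of its kind. Two sampled hyperedges have $H+4$ pairs of slots of the same kind. Hence a given hyperedge is deleted with probability at most $m(H+4)/(MN)=1/200$.

\subsection{Completeness}

\begin{lemma}\label{lem:yes}
If the game has value at least $1/3$, then $\bE[\max_\sigma|E(\sigma)|]\ge m/60$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be an optimal labeling. We assign a number to each vertex.
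\begin{itemize}
\item The vertices of a level-$i$ cluster of type $(u,\mathbf z)$ get their values under $z_{\Lambda(u)}$.
\item All vertices of a core cluster of type $(v,y)$ get the value $y_{\Lambda(v)}$.
\item The private vertices of a hyperedge with owner $u$ get the values of their places in $W$ under its function $x_{\Lambda(u)}$.
\end{itemize}
Let $\sigma$ sort the vertices by value, breaking ties consistently with the fixed order on core vertices.

Consider a sampled hyperedge with owner $u$, and let $t=\Lambda(u)$. Suppose that $\Lambda$ satisfies both of its constraints, that $x_t(\circ)$ was copied both times in Step~3, and that all $H$ couplings agree at coordinate $t$. Then its non-core vertices have exactly the values prescribed by $x_t$, and its core vertices all have the value $x_t(\circ)$. Since $x_t$ is strictly increasing along $W$, the hyperedge is a subsequence of $\sigma$.

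Let $\lambda_u$ be the fraction of constraints at $u$ that $\Lambda$ satisfies. By Jensen's inequality, $\sum_u\omega_u\lambda_u^2\ge1/9$. Thus the hyperedge survives deletion and is induced with probability at least
\[
\frac14\cdot\frac19-H\eta-\frac1{200}=\frac1{36}-\frac1{100}>\frac1{60}.\qedhere
\]
\end{proof}

\subsection{Soundness}

There are too many sequences for a union bound, so we summarize each by a smaller object.

\begin{definition}
A \textbf{sketch} consists of a coloring $\chi$ of the core clusters by $[T]$, and sets $A_{c,j}\subseteq[T]$ for $c\in Q$ and $j\in[T]$. We require that, for every $u\in U$ and $j\in[T]$,
\begin{equation}\label{eq:sketch}
\Pr[\chi(D)\in A_{c,j}]\le4/T,
\end{equation}
where $c$ is a uniform constraint at $u$ and $D$ is a uniform core cluster belonging to $v(c)$. Consider a sampled hyperedge with constraints $c_1,c_2$ and core clusters $D_1,D_2$. The sketch \textbf{catches} it if $\chi(D_1)\in A_{c_1,j}$ and $\chi(D_2)\in A_{c_2,j}$ for some $j$.
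\end{definition}

The set of sketches does not depend on the sampled hyperedges.

\begin{lemma}\label{lem:sketch}
For every outcome of the sampling and every sequence $\sigma$, some sketch catches all but at most $HM$ hyperedges of $E(\sigma)$.
\end{lemma}

\begin{proof}
Extend $\sigma$ to an ordering of $V$, and identify each vertex with its position. Fix a core cluster $D$. For each role $a$ of $D$ used by an induced hyperedge, take the smallest interval of positions containing $L_a$. These intervals intersect pairwise by Lemma~\ref{lem:cluster}, so they have a common position $\pos(D)$. If there are no such roles, set $\pos(D)=1$. For every induced hyperedge, both $\pos(D_1)$ and $\pos(D_2)$ lie strictly between its vertices $\alpha_0$ and $\beta_0$.

For $v\in U'$, let $\nu_v$ be the law of $\pos(D)$ for a uniform core cluster $D$ belonging to $v$. For $u\in U$, let $\nu_u$ be the average of $\nu_{v(c)}$ over the constraints $c$ at $u$. Apply Lemma~\ref{lem:tower} to the induced hyperedges owned by $u$, with
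\[
F(p)=\nu_u([1,p])+p/|V| .
\]
Their non-core slots lie in the $HM\omega_u$ clusters belonging to $u$. Summing over $u$ and using \eqref{eq:param}, we find that all but $HM$ induced hyperedges are \emph{short}: the closed interval between $\pos(D_1)$ and $\pos(D_2)$ has $\nu_u$-measure at most $1/T$, where $u$ is the owner.

For $j\in[T]$, define the window
\[
I_{u,j}=\big\{p:\ \nu_u([1,p))\ge(j-1)/T\ \text{ and }\ \nu_u([1,p])\le(j+1)/T\big\}.
\]
It is an interval of $\nu_u$-measure at most $2/T$. Every interval $[p,p']$ of measure at most $1/T$ lies in a window: choose $j$ with $(j-1)/T\le\nu_u([1,p))\le j/T$.

For each $v$, sort its core clusters by $\pos$ and cut the list into $T$ consecutive classes of equal size. Let $\chi(D)$ be the index of the class of $D$. Let $A_{c,j}$ consist of the classes of $v(c)$ that contain a cluster with position in $I_{u(c),j}$. The clusters with position in this window are consecutive in the list. Hence these classes contain at most a $\nu_{v(c)}(I_{u(c),j})+2/T$ fraction of the clusters of $v(c)$. Averaging over the constraints at $u$ gives \eqref{eq:sketch}. We have defined a sketch, and it catches every short hyperedge.
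\end{proof}

\begin{lemma}\label{lem:catch}
If the game has value at most $\delta$, then any fixed sketch catches a sampled hyperedge with probability at most $T^{-1/2}=N^{-4}$.
\end{lemma}

\begin{proof}
For $A\subseteq[T]$, let $g_{v,A}(y)$ be the fraction of core clusters of type $(v,y)$ whose color is in $A$. For $w\in\Omega^K$, define $w^c$ by $w^c_{\pi_c(t)}=w_t$. Let
\[
G_{u,j}(w)=\bE_{c\text{ at }u}\big[g_{v(c),A_{c,j}}(w^c)\big].
\]
By \eqref{eq:sketch}, $\bE\,G_{u,j}\le4/T$.

Condition on the owner $u$. Before their coordinates are permuted, the two vectors of Step~3 are independent of $c_1,c_2$. In each coordinate, both copy $x_t(\circ)$ with probability $1/4$, and otherwise they are independent samples of $\xi$. The probability of being caught with index $j$ is therefore exactly $\Stab(G_{u,j})$.

Call $u$ \emph{influential} if $\Inf_t^{\le\kappa}(G_{u,j})>\tau$ for some $j$ and $t$, and in that case give $u$ the label $t$. By convexity, at least a $\tau/2$ fraction of the constraints $c$ at $u$ then satisfy
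\[
\Inf_{\pi_c(t)}^{\le\kappa}(g_{v(c),A_{c,j}})\ge\tau/2 .
\]
For each $v$, list the labels that have low-degree influence at least $\tau/2$ on some $g_{v,A}$. The list has at most $2^T\cdot2\kappa/\tau$ entries. Give $v$ a uniform label from its list, and fill in all missing labels arbitrarily. In expectation, this labeling satisfies at least a
\[
\Pr[u\text{ is influential}]\cdot\frac{\tau^2}{2^{T+2}\kappa}
\]
fraction of the constraints. By the choice of $\delta$, the owner is influential with probability at most $1/T$.

For every other owner, Fact~\ref{fact:moo} applies to all $T$ functions $G_{u,j}$. The probability of being caught is thus at most
\[
\frac1T+T\Big((4/T)^{8/5}+T^{-2}\Big)\le12\,T^{-3/5}\le T^{-1/2},
\]
where the last step uses $T=N^8$ and $N\ge32$.
\end{proof}

\begin{lemma}\label{lem:no}
If the game has value at most $\delta$, then $\max_\sigma|E(\sigma)|\le(H+4)M$ with probability at least $1-2^{-M}$.
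\end{lemma}

\begin{proof}
There are at most $T^M2^{T^2|Q|}\le(2N^8)^M$ sketches. By Lemma~\ref{lem:catch}, a fixed sketch catches at least $4M$ of the $m$ independent samples with probability at most
\[
\binom{m}{4M}N^{-16M}\le\Big(\frac{em}{4M}\Big)^{4M}N^{-16M}\le N^{-12M}.
\]
So, except with probability $(2/N^4)^M\le2^{-M}$, every sketch catches fewer than $4M$ samples. The claim now follows from Lemma~\ref{lem:sketch}.
\end{proof}

It remains to choose the objective.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\theta=(H+4)M$ and $k=|V|$, and define
\[
h(S)=\gamma|S|+(1-\gamma)\max\{0,|S|-\theta\}.
\]
The marginal gain of any new hyperedge lies in $[\gamma,1]$. Hence $h$ is monotone, and for $S\subseteq S'$,
\[
h(A\mid S')\le|A\setminus S'|\le\frac1\gamma\sum_{e\in A}h(e\mid S).
\]
Moreover, $|S|-\theta\le h(S)\le|S|$. By \eqref{eq:param}, $m/\theta=N/(200(H+4)^2)\ge120$.

Suppose that an algorithm has ratio at least $240\gamma\theta/m$, and run it on the sampled instance. If the game has value at least $1/3$, then by Lemma~\ref{lem:yes} the expected optimum is at least $m/60-\theta\ge m/120$. The algorithm's expected value is then at least $2\gamma\theta$. Since its value never exceeds $m$, it exceeds $\gamma\theta$ with probability at least $\gamma\theta/m$. This is a positive constant depending only on $r$, $d$ and $\gamma$.

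If the game has value at most $\delta$, then by Lemma~\ref{lem:no} the algorithm's value exceeds $\gamma\theta$ with probability at most $2^{-M}$. As $M$ is large, a constant number of independent repetitions distinguishes the two cases. By Fact~\ref{fact:ug}, this implies $\mathrm{NP}\subseteq\mathrm{BPP}$.

Finally, by \eqref{eq:param} and $H=\log^* r+2$,
\[
\frac{240\gamma\theta}{m}=\frac{48000(H+4)^2\gamma}{N}\le144000\,(H+4)^2\,2^{H+4}\cdot\frac{\gamma}{rd}\le C\cdot3^{\log^* r}\cdot\frac{\gamma}{rd}
\]
for a large enough absolute constant $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

We may assume that $h(\emptyset)=0$, since subtracting $h(\emptyset)$ does not affect the algorithm and only strengthens the claim. We use Definition~\ref{def:weak} only for singletons: $h(e\mid S')\le h(e\mid S)/\gamma$ for $S\subseteq S'$.

The lengths of the hyperedges in each $S_j$ sum to at most $k$. The output is therefore feasible, and has value at least $B=\max_jh(S_j)$. Let $O=\{o_1,\dots,o_n\}$ be the set induced by an optimal sequence. Each $o\in O$ contributes to the in-degree of at least $|o|/2$ vertices of that sequence, so
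\begin{equation}\label{eq:size}
\sum_{o\in O}|o|\le2kd.
\end{equation}
Let $O'=O\cap\bigcup_jE(\sigma_j)$.

\begin{lemma}\label{lem:cover}
$\bE[h(O')]\ge h(O)/2$.
\end{lemma}

\begin{proof}
Each $o_i$ is missing from $O'$ with probability at most $(1-1/r!)^J\le\gamma/2$. Adding the missing hyperedges to $O'$ in order of index gives
\[
h(O)-h(O')\le\frac1\gamma\sum_{i:\,o_i\notin O'}h(o_i\mid\{o_1,\dots,o_{i-1}\}).
\]
The marginals on the right are deterministic and nonnegative, and their sum over all $i$ is $h(O)$. Taking expectations proves the lemma.
\end{proof}

\begin{lemma}\label{lem:greedy}
For every choice of the orderings, $h(O')\le(J+4d)B/\gamma$.
\end{lemma}

\begin{proof}
Let $S=\bigcup_jS_j$. Adding the sets $S_j$ one after another, each in the order of its selection, gives $h(S)\le\sum_jh(S_j)/\gamma\le JB/\gamma$.

Take $o\in O'\setminus S$, and choose $j$ with $o\in E(\sigma_j)$. Run $j$ did not select $o$, so it stopped with $\sum_{e\in S_j}|e|>k-r\ge k/2$. In some step of that run, the gain per unit of length was therefore at most $2B/k$. The hyperedge $o$ was available in that step, so its marginal gain at that moment was at most $2B|o|/k$. Its marginal gain with respect to any superset of $S$ is thus at most $2B|o|/(\gamma k)$. Adding the hyperedges of $O'\setminus S$ one at a time and using \eqref{eq:size}, we obtain
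\[
h(O')\le h(S\cup O')\le\frac{JB}{\gamma}+\frac{4dB}{\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Lemmas~\ref{lem:cover} and~\ref{lem:greedy} give $\bE[B]\ge\gamma h(O)/(8d+2J)$. If $r!\ln(2/\gamma)\le d$, then $J\le d$, and the ratio is at least $\gamma/(10d)$.
\end{proof}

\end{document}
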